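# An Efficient Bandit Algorithm That Pays Only for the Active Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm for adversarial bandit linear optimization whose regret depends on the *active dimension* of the loss sequence: roughly, the dimension of the set of actions that are close to being best. On any convex body in $\mathbb R^n$, the leading term of the regret is $O((1+\bar k)\sqrt{T\log T})$, where $\bar k\le n$ is a time average of this dimension. The algorithm is not told which actions are in contention, and they may change during the game. The best known general bound, $O(n\sqrt{T\log T})$, is the case $\bar k=n$. In place of a self-concordant barrier we use a Gaussian perturbation whose shape solves a convex program.

## 1 Introduction

A commuter in a large city has a vast number of routes to work, but after some months only a few remain in serious contention. Choosing among those few can stay hard forever, since traffic need not follow any statistical law. The short list itself may also change with the seasons. Even so, one expects the long-run cost of learning to reflect the short list rather than the size of the map.

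Bandit linear optimization is the standard model for such a commuter, who observes only the loss of the action she takes. Dani, Hayes and Kakade [7] first obtained regret of order $\sqrt T$ in this model. Abernethy, Hazan and Rakhlin [1] then did so efficiently, proving a bound of $16n\sqrt{\vartheta T\log T}$ for a body with a $\vartheta$-self-concordant barrier. Bubeck, Cesa-Bianchi and Kakade [4] lowered the rate to $O(n\sqrt{T\log T})$, and polynomial-time algorithms with that rate followed [5, 11]. The rate has since been attained with high probability [26] and, up to logarithms, by following a perturbed leader [25]. In the worst case, only the logarithm could be improved [7, 24].

These guarantees charge for the whole space, however few directions are in doubt. We show that $n$ can be replaced, round by round, with the dimension of the set of contending actions. No stochastic assumption is needed, and the worst-case rate is retained. There are three main consequences.

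- For online shortest paths with a bounded number of near-best paths at each time, the leading term is $O(\sqrt{T\log T})$, whatever the size of the graph.
- For bandit principal component analysis of $m\times m$ matrices whose running average has an eigengap, the leading term is $O(m\sqrt{T\log T})$. We prove that this is optimal up to the logarithm. The general bounds of [1] and [16] scale as $m^{5/2}$ and $m^{3/2}$.
- A self-tuning version attains, on stochastic losses, rates ranging from polylogarithmic to $\sqrt T$ according to the shape of the body at the optimum.

To our knowledge, this is the first bound for adversarial linear bandits that adapts to the active dimension. As in [1], we bound expected regret against a fixed comparator. Our lower-order terms are large polynomials in $n$. Our time per round is polynomial in $n$ and $T$, whereas that of [1] is $O(n^3)$.

## 2 Notation and Motivation

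Let $\mathcal K\subset\mathbb R^n$ be a convex body, and let $\|\cdot\|$ be the Euclidean norm. On each round $t=1,\dots,T$, where $T\ge2$:

- The adversary selects $f_t\in\mathbb R^n$ and $b_t\in\mathbb R$ with $|f_t^{\mathsf T}x+b_t|\le1$ on $\mathcal K$. It may use the entire past.
- The player draws $y_t\in\mathcal K$ using fresh randomness, and observes only $c_t=f_t^{\mathsf T}y_t+b_t$.

We study
$$\mathrm{Reg}_T=\max_{u\in\mathcal K}\ \mathbb E\sum_{t=1}^T f_t^{\mathsf T}(y_t-u).$$
The setting of [1] has $b_t=0$. Allowing an offset lets us change coordinates affinely.

We choose coordinates so that $\|x\|\le R$ on $\mathcal K$, and so that we can sample a distribution $\pi$ on unit vectors of $\mathcal K$ with mean $0$ and covariance $I/n$. John's theorem provides such coordinates with $R=1$. Polynomial-time rounding [10] puts the unit ball inside $\mathcal K$ with $R=O(n^{3/2})$, and then $\pi$ can be uniform on the vectors $\pm e_i$. Since the loss has variance at most one under $\pi$, we have $\|f_t\|\le\sqrt n$.

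Write $X(L)$ for a minimizer of $L^{\mathsf T}x$ over $\mathcal K$, and put
$$h(L)=-\min_{x\in\mathcal K}L^{\mathsf T}x .$$
The function $h$ is convex and $R$-Lipschitz, and $\nabla h=-X$ almost everywhere. Throughout, $g$ is a standard Gaussian vector.

The *contenders* at $\theta$, at resolution $\delta$, are the points
$$\mathcal C(\theta,\delta)=\bigcup_{\|\theta'-\theta\|\le\delta}\ \arg\min_{x\in\mathcal K}\ \theta'^{\mathsf T}x .$$
The *$k$-width* of a set $\mathcal S$ is
$$w_k(\mathcal S)=\inf_F\ \sup_{x\in\mathcal S}\mathrm{dist}(x,F),$$
where $F$ ranges over affine subspaces of dimension $k$. In particular, $w_n=0$.

### 2.1 Algorithms That Adapt to the Data

One line of work replaces $T$ with the total loss, the variance or the path length of the sequence [6, 13]. The factor that depends on the dimension remains.

A second line combines adversarial guarantees with logarithmic or polylogarithmic regret on stochastic losses [8, 14, 18]. These results assume one action that is best in expectation on every round, up to a corruption budget. In that regime they depend on the gap more favorably than ours do. When even two actions compete adversarially throughout the game, their guarantees return to the worst case.

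Closer in spirit are the adversarial regime with a gap of Seldin and Slivkins [23], for finitely many arms, and two results with full information. Huang et al. [12] obtain fast rates from conditions on the running average of the losses. Bilodeau, Negrea and Roy [3] adapt to the number of experts that can be best.

### 2.2 The Price of the Interior

A barrier makes room for exploration by holding the player away from the boundary in every direction. Take the cube $[0,1]^n$, its logarithmic barrier, step size $\eta$, and the constant loss $\frac1n\sum_i x_i$. Even with exact loss vectors, each coordinate of the regularized leader after $t$ rounds is at least $1/(2+\eta t/n)$. The player therefore loses a constant on each of the first $n/\eta$ rounds. With $\eta$ near $T^{-1/2}$, as worst-case analyses prescribe, this costs about $n\sqrt T$ on a sequence that has a single contender.

### 2.3 Two Sources of Information

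An alternative, familiar from stochastic bandits [22], is to play greedily and explore occasionally. A total of $B$ exploratory rounds reveals the average loss to accuracy about $n/\sqrt B$. This identifies the contenders, but it is too coarse to decide among them.

We take the missing information from the random movement of a perturbed leader, which takes place among the contenders. The difficulty is to divide the work between these two sources while the contenders change. A single convex program will do this.

## 3 Main Result

We state the algorithm and its guarantees here. Section 4 concerns Gaussian smoothing, and Section 5 studies the convex program. Section 6 outlines the argument and Section 7 gives applications. The full proof is in Section 8 and the implementation in Section 9.

Define
$$\ell=6\log(2RT),\qquad B_0=n^2\ell+n\ell^3,$$
and, for symmetric $U\succ0$,
$$\psi(U)=\tfrac12\mathrm{tr}(U^2-I)-\log\det U .$$
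This is the relative entropy of $N(0,U^2)$ with respect to $N(0,I)$, so $\psi\ge0$.

---

**Algorithm 1**

Input: a budget $B\ge B_0$. Set $L_1=0$. For $t=1,\dots,T$:

1. Set $\tau_t=t+16B$ and
$$\beta_t=\sqrt{\tau_t/\ell},\qquad a_t=\tau_t\sqrt{n/B},\qquad \gamma_t=B/(\ell\tau_t).$$
2. Compute $U_t=\arg\min_{U\succ0}\{\mathbb E\,h(L_t+a_tUg)+\beta_t\psi(U)\}$.
3. With probability $1-\gamma_t$, *perturb*: draw $z_t=a_tU_tg$, play $y_t=X(L_t+z_t)$, and set
$$\tilde f_t=-\frac{c_t\,z_t}{(1-\gamma_t)\beta_t}.$$
4. Otherwise, *explore*: draw $v_t\sim\pi$, play $y_t=v_t$, and set
$$\tilde f_t=\frac{n\,c_t}{\gamma_t}\,U_t^2v_t .$$
5. Set $L_{t+1}=L_t+\tilde f_t$.

---

**Theorem 3.1.** *Let $B\ge B_0$ and $\delta=20n\ell/\sqrt B$. Let $\mathcal C_t=\mathcal C(\bar f_t,\delta)$, where $\bar f_t=\frac1t\sum_{s\le t}f_s$. Against every adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le 32B+\mathbb E\sum_{t=1}^T\ \min_{0\le k\le n}\Big\{6k\sqrt{\ell/t}+\delta\,w_k(\mathcal C_t)\Big\}.\tag{1}$$

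The default choice is $B=B_0+\sqrt T$, which needs no knowledge of the losses. Define the *active dimension* $k_t$ as the least $k$ with $\delta w_k(\mathcal C_t)\le T^{-1/2}$. Let $\bar k$ be the expected average of the $k_t$ with weights proportional to $t^{-1/2}$. Then (1) gives
$$\mathrm{Reg}_T\le 12\,\bar k\sqrt{T\ell}+33\sqrt T+32B_0 .$$

For $R=\mathrm{poly}(n)$, the regret is also $O(n\sqrt{T\log T})$ at every horizon. If $T\le n^2\ell$, this follows from $\mathrm{Reg}_T\le 2T$. Otherwise it follows from $\bar k\le n$ and $B_0=O(n\sqrt{T\ell})$.

The budget can be tuned online if the contenders are measured from every starting time. Let $S_B(s)$ denote the sum in (1) computed for the sequence $f_{s+1},\dots,f_T$, renumbered from $1$, with the same $\ell$.

**Theorem 3.2.** *Algorithm 1, restarted as in Section 8.5, satisfies*
$$\mathrm{Reg}_T\le129\ \mathbb E\inf_{B\ge B_0}\Big\{B+\max_{0\le s<T}S_B(s)\Big\}.$$

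**Corollary 3.3.** *If the $f_t$ are i.i.d. with mean $\theta$, the restarted algorithm has regret*
$$O\Big(B_0+\inf_{k,\ \epsilon>0}\Big\{k\sqrt{T\ell}+T\epsilon\,w_k\big(\mathcal C(\theta,\epsilon)\big)+n^2\ell^2/\epsilon^2\Big\}\Big).$$

For a polytope with a unique optimal vertex, this bound is polylogarithmic in $T$. If $w_0(\mathcal C(\theta,\epsilon))=O(\epsilon^p)$, it is $\tilde O(T^{2/(3+p)})$ for fixed $\mathcal K$ and $\theta$.

## 4 Perturbed Leaders and Gaussian Smoothing

Following the perturbed leader [15] can be analyzed by smoothing $h$, a view developed by Abernethy et al. [2]. Wei [25] introduced a data-adaptive perturbation for linear bandits over general action sets, and that method is the closest to ours.

For symmetric $A\succ0$, let $h_A(L)=\mathbb E\,h(L+Ag)$. This function is smooth and convex. Gaussian integration by parts gives
$$\nabla h_A(L)=-\mathbb E\,X(L+Ag),\qquad \nabla^2h_A(L)\,A=-\mathbb E\big[X(L+Ag)\,g^{\mathsf T}\big].\tag{2}$$

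The next lemma takes the place of self-concordance. It is proved in Appendix A.

**Lemma 4.1.** *Suppose $A\preceq aI$. For $d\in\mathbb R^n$ and $r=\|A^{-1}d\|$,*
$$h_A(L+d)\le h_A(L)+\nabla h_A(L)^{\mathsf T}d+\frac e2\,d^{\mathsf T}\nabla^2h_A(L)\,d+\frac e2\,Ra\,r^2e^{\ell^2r^2/2-\ell}.$$

## 5 The Potential and Its Ellipsoid

### 5.1 Definitions and Properties

Fix $a,\beta>0$ and define
$$\Phi(L)=\min_{U\succ0}\ \{h_{aU}(L)+\beta\psi(U)\}.$$
Jensen's inequality gives $h_{aU}\ge h$, and hence $\Phi\ge h$. The objective is $\beta$-strongly convex in the Frobenius norm, and it diverges as $U$ becomes singular or unbounded. It therefore has a unique minimizer $U$. Write
$$A=aU,\qquad J=\nabla^2h_A(L),\qquad \kappa=\mathrm{tr}(I-U^2).$$

The optimality condition is the fixed-point equation of Gaussian variational approximation [20].

**Lemma 5.1.** *We have $(1+Ra/\beta)^{-1}I\preceq U\preceq I$, and*
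$$J=\frac{\beta}{a^2}(U^{-2}-I),\qquad -\mathbb E\big[X(L+Ag)\,g^{\mathsf T}\big]=\frac\beta a(U^{-1}-U).\tag{3}$$
*In particular, $0\le\kappa\le n$ and $\mathrm{tr}(AJA)=\beta\kappa$.*

*Proof.* By (2), the derivative of $A\mapsto h_A(L)$ in a symmetric direction $H$ is $\mathrm{tr}(HJA)$. Optimality therefore reads
$$\tfrac12(JA+AJ)=\beta(A^{-1}-a^{-2}A).$$
The map $J\mapsto JA+AJ$ is injective because $A\succ0$, and $\beta(A^{-2}-a^{-2}I)$ solves this equation. This proves the first identity, and (2) gives the second.

Since $J\succeq0$, we have $U\preceq I$. The expectation in (3) has operator norm at most $R$, so $U^{-1}\preceq(1+Ra/\beta)I$. ∎

The number $\kappa$ is a soft count of the directions in which the perturbation has been shrunk. It bounds the penalty, and it is small when the perturbed leaders lie near a subspace.

**Lemma 5.2.**

*(a) $\psi(U)\le\big(1+\log(1+Ra/\beta)\big)\,\kappa$.*

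*(b) For every affine subspace $F$ of dimension $k$,*
$$\kappa\le k+\frac{a\sqrt n}{\beta}\Big(\mathbb E\,\mathrm{dist}\big(X(L+Ag),F\big)^2\Big)^{1/2}.$$

*Proof.* (a) An eigenvalue $e^{-s}$ of $U$ contributes at most $s$ to $\psi(U)$. We have $s\le(1+s)(1-e^{-s})\le(1+s)(1-e^{-2s})$, and $s\le\log(1+Ra/\beta)$ by Lemma 5.1.

(b) Let $p\in F$, and let $P$ project onto the orthogonal complement of $F-p$. The matrix $I-U^2$ is at most $I$, and also at most $U^{-1}-U$. By (3) and $\mathbb Eg=0$,
$$\kappa\le \mathrm{tr}(I-P)+\mathrm{tr}\big(P(U^{-1}-U)\big)=k-\frac a\beta\,\mathbb E\big[g^{\mathsf T}P\,(X(L+Ag)-p)\big].$$
Now apply Cauchy–Schwarz. ∎

### 5.2 An Example

For $\mathcal K=[-1,1]$ we have $h(L)=|L|$. With $\varphi$ the standard normal density, (3) becomes
$$\kappa=1-U^2=\frac{2aU}{\beta}\,\varphi\Big(\frac{L}{aU}\Big).$$
Suppose $a$ is much larger than $\beta$. At a tie, $L=0$, the perturbation $aU$ shrinks to order $\beta$ and $\kappa$ is close to $1$. Once $|L|$ exceeds $a\sqrt{2\log(a/\beta)}$, the count $\kappa$ falls rapidly to $0$.

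## 6 Sketch of Proof

Equation (3) serves three purposes.

First, it divides the estimation. The perturbation rounds contribute $(I-U_t^2)f_t$ to the mean of $\tilde f_t$, and the exploration rounds contribute $U_t^2f_t$. The estimate is therefore unbiased in every direction.

Second, it matches the curvature of the potential to the variance of the estimate. The second-order cost of a round is about $\kappa_t/\beta_t$, where $\kappa_t=\mathrm{tr}(I-U_t^2)$. By Lemma 5.2(a), increasing $a_t$ and $\beta_t$ costs no more. Because $\beta_t$ starts small, we pay for a direction only on rounds when it is counted by $\kappa_t$.

Third, it caps the perturbation at scale $a_t$. The accumulated estimation error exceeds this scale by at most a factor of order $\sqrt n\,\ell$. The perturbed leaders are therefore contenders for the true average loss, and Lemma 5.2(b) bounds $\kappa_t$ by their dimension.

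## 7 Applications

### 7.1 The online shortest path problem

Let $\mathcal K$ be the convex hull of the source–sink paths in a directed acyclic graph with $m$ edges. We work in its affine hull, with $n\le m$ and $R=\mathrm{poly}(m)$. Evaluating $X$ is a shortest-path computation.

On exploration rounds we decompose the flow $v_t$ and play a random path with mean $v_t$, as in [1], while keeping $v_t$ in the estimator. The analysis is unchanged, since it uses only $|c_t|\le1$ and the conditional mean of $c_t$.

Let $d_t(\Delta)$ be the affine dimension of the set of paths whose average length over rounds $1,\dots,t$ is within $\Delta$ of the best. It is less than the number of such paths.

**Corollary 7.1.**

*(a) With $B=B_0+\sqrt T$, simultaneously for all $\Delta\in(0,1]$,*
$$\mathrm{Reg}_T\le32\sqrt T+6\sqrt\ell\ \mathbb E\sum_{t=1}^T\frac{d_t(\Delta)}{\sqrt t}+\frac{\mathrm{poly}(m,\log T)}{\Delta^2}.$$

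*(b) Fix any sequence of edge lengths. Add to every round the same random vector, uniform on $[-\sigma,\sigma]^m$ with $0<\sigma\le1$, and assume that path lengths remain in $[-1,1]$. With $B=B_0+T^{1/3}$, the expected regret against the best path in hindsight is at most $\mathrm{poly}(m,\log T)\,T^{1/3}/\sigma$.*

*Proof.* A path that is optimal for some $\theta'$ with $\|\theta'-\bar f_t\|\le\delta$ is within $2R\delta$ of optimal for $\bar f_t$. Thus $w_k(\mathcal C_t)=0$ for $k=d_t(2R\delta)$. This proves (a) when $2R\delta\le\Delta$. Otherwise $\sqrt T<(40Rn\ell/\Delta)^2$, and we take $k=n$ in (1).

For (b) we use the isolation argument of [19]. If $d_t(\Delta)>0$, there is an edge such that the best path using it and the best path avoiding it differ by at most $\Delta$. For a given edge, conditionally on the other perturbations, this has probability at most $\Delta/\sigma$. Hence $\mathbb E\,d_t(2R\delta)\le2nmR\delta/\sigma$. Apply (1) conditionally on the perturbation, and use $\delta\le20n\ell T^{-1/6}$. ∎

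### 7.2 Bandit principal component analysis

Let $\mathcal K=\{Y\succeq0:\mathrm{tr}\,Y=1\}$ consist of symmetric $m\times m$ matrices, $m\ge2$. The loss is $\mathrm{tr}(F_tY)$, where $F_t$ is symmetric with operator norm at most $1$. Here $n=(m-1)(m+2)/2$.

Kotłowski and Neu [16] obtain regret $O(m^{3/2}\sqrt{T\log T})$, and better bounds when the individual matrices have low rank. We instead assume only a gap in the spectrum of the running average. Its eigenvectors are free to move.

**Corollary 7.2.** *Suppose that for all $t\ge\sqrt T$ the eigenvalues $\lambda_1\le\dots\le\lambda_m$ of $\bar F_t=\frac1t\sum_{s\le t}F_s$ satisfy $\lambda_{r+1}-\lambda_1\ge\Delta>0$. With $B=B_0+m\sqrt T$,*
$$\mathrm{Reg}_T=O\Big(mr\sqrt{T\log T}+m^{9/2}\,T^{1/4}\log^3T/\Delta^2\Big).$$

*Proof.* Use the coordinates $\rho(Y-I/m)$ with the Frobenius norm, where $\rho^2=m/(m-1)\le2$. Then $R=1$. Take $\pi$ to be the law of $\rho(vv^{\mathsf T}-I/m)$ for a uniform unit vector $v$. It has covariance $I/n$, because $\mathbb E(v^{\mathsf T}Gv)^2=2\|G\|_F^2/(m(m+2))$ for traceless symmetric $G$.

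A contender $Y$ is a mixture of matrices $vv^{\mathsf T}$, where $v$ is a bottom eigenvector of some $\bar F_t+E$ with $\|E\|_F\le\epsilon:=\sqrt2\,\delta$. The corresponding eigenvalue $\mu$ is at most $\lambda_1+\epsilon$. Let $Q$ project onto the top $m-r$ eigenvectors of $\bar F_t$. From $Q(\bar F_t-\mu I)v=-QEv$ we get $(\Delta-\epsilon)\|Qv\|\le\epsilon$. Since $\|Qv\|\le 1$, this gives $\|Qv\|\le2\epsilon/\Delta$, and so $\mathrm{tr}(QY)\le8\delta^2/\Delta^2$.

Delete the block $QYQ$ and move its trace to a bottom eigenvector of $\bar F_t$. In our coordinates this moves $Y$ by at most $16\delta^2/\Delta^2$. The result lies in $\{Y':\mathrm{tr}\,Y'=1,\ QY'Q=0\}$, an affine space of dimension less than $mr$.

Use this dimension in (1) for $t\ge\sqrt T$, and use $k=n$ earlier. The claim follows from $\delta\le20m^{3/2}\ell T^{-1/4}$. ∎

Appendix B shows that for $r=1$ the leading term cannot be reduced by more than $O(\sqrt{\log T})$. The linear dependence on $k$ in (1) is therefore necessary.

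## 8 Proof of the regret bound

If $16B>T$, then (1) follows from $\mathrm{Reg}_T\le2T$. So assume $16B\le T$. Then $n\le T$, $a_t\le T$, $\gamma_t\le\frac12$ and $\ell\ge8$. Moreover,
$$\frac n{\gamma_t}=\frac{a_t^2}{\beta_t^2},\qquad \frac{a_t}{\beta_t^2}=\ell\sqrt{\frac nB}\le\frac1{\sqrt\ell},\qquad \beta_t^2\ge16(n^2+n\ell^2).\tag{4}$$

Let $\Phi_t$ be the potential with parameters $a_t,\beta_t$, and let $A_t,J_t,\kappa_t$ be the quantities of Section 5 at $L_t$. Put $x_t=-\nabla h_{A_t}(L_t)\in\mathcal K$. We write $\mathbb E_t$ for expectation given the past and $(f_t,b_t)$.

### 8.1 Unbiasedness

The offset $b_t$ drops out because $g$ and $v_t$ have mean zero. By (3), the perturbation branch contributes
$$-\frac{a_t}{\beta_t}\,U_t\,\mathbb E\big[g\,X(L_t+A_tg)^{\mathsf T}\big]f_t=(I-U_t^2)f_t$$
to $\mathbb E_t\tilde f_t$. The exploration branch contributes $nU_t^2\,\mathbb E[v_tv_t^{\mathsf T}]f_t=U_t^2f_t$. Hence $\mathbb E_t\tilde f_t=f_t$.

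The matrices $J_t$ and $U_t$ commute, $U_t\preceq I$, and $|c_t|\le1$. By (4),
$$\mathbb E_t\,\tilde f_t^{\mathsf T}J_t\tilde f_t\le\frac{\mathrm{tr}(A_tJ_tA_t)}{(1-\gamma_t)\beta_t^2}+\frac n{\gamma_t}\,\mathrm{tr}(U_t^4J_t)\le\frac{3\kappa_t}{\beta_t}.\tag{5}$$

### 8.2 Growth of the potential

**Lemma 8.1.** *For every $u\in\mathcal K$ and every stopping time $N\le T$,*
$$\mathbb E\sum_{t\le N}f_t^{\mathsf T}(y_t-u)\le2B+6\,\mathbb E\sum_{t\le N}\frac{\kappa_t}{\beta_t}.$$

*Proof.* Let $\lambda=a_t/a_{t+1}=\tau_t/(\tau_t+1)$. Using $\lambda U_t$ in the definition of $\Phi_{t+1}$ gives
$$\Phi_{t+1}(L_{t+1})-\Phi_t(L_t)\le\big[h_{A_t}(L_t+\tilde f_t)-h_{A_t}(L_t)\big]+\big[\beta_{t+1}\psi(\lambda U_t)-\beta_t\psi(U_t)\big].$$

For the first bracket, apply Lemma 4.1 with $r=\|A_t^{-1}\tilde f_t\|$. We bound its last term separately on the two branches.

- On exploration, (4) gives $r\le a_t/\beta_t^2\le\ell^{-1/2}$. Thus $r^2e^{\ell^2r^2/2}\le e^{\ell/2}$.
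- On perturbation, $r\le2\|g\|/\beta_t$. Thus $r^2e^{\ell^2r^2/2}\le e^{\ell^2r^2}\le e^{\|g\|^2/(4n)}$, whose mean is $(1-\frac1{2n})^{-n/2}\le\sqrt2$.

That term therefore has mean at most $\frac e2RTe^{-\ell/2}\le1/T$. By unbiasedness and (5), the first bracket has conditional mean at most
$$-f_t^{\mathsf T}x_t+\frac{3e}2\,\frac{\kappa_t}{\beta_t}+\frac1T .$$

For the second bracket, Lemma 5.2(a) gives $\psi(U_t)\le\ell\kappa_t$. Also,
$$\psi(\lambda U_t)-\psi(U_t)=\frac{1-\lambda^2}2\,\kappa_t+n\int_\lambda^1\Big(\frac1s-s\Big)ds\le\frac{\kappa_t}{\tau_t}+\frac{2n}{\tau_t^2}.$$
We have $\beta_{t+1}-\beta_t\le1/(2\ell\beta_t)$ and $\beta_{t+1}\le\sqrt{\tau_t}/2$. The second bracket is thus at most $\kappa_t/\beta_t+n\tau_t^{-3/2}$.

Finally, $\mathbb E_tf_t^{\mathsf T}y_t\le f_t^{\mathsf T}x_t+2\gamma_t$. Combining these bounds,
$$\mathbb E_t\big[f_t^{\mathsf T}y_t+\Phi_{t+1}(L_{t+1})-\Phi_t(L_t)\big]\le\frac{6\kappa_t}{\beta_t}+2\gamma_t+\frac n{\tau_t^{3/2}}+\frac1T.\tag{6}$$

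The event $\{t\le N\}$ is determined before round $t$, so we may sum (6) up to $N$. The last three terms sum to at most $B/3+2\le B$. At the end of the run,
$$\mathbb E\,\Phi_{N+1}(L_{N+1})\ge\mathbb E\,h(L_{N+1})\ge-\mathbb E\,L_{N+1}^{\mathsf T}u=-\mathbb E\sum_{t\le N}f_t^{\mathsf T}u .$$
At the start, taking $U=I/(2RT)$ gives
$$\Phi_1(0)\le\sqrt n+\beta_1n\ell/6\le\sqrt n+\sqrt{17}\,B/6\le B.\qquad∎$$

### 8.3 Closeness of the estimates

**Lemma 8.2.** *With probability at least $1-T^{-3}$, for all $t\le T$,*
$$\Big\|L_t-\sum_{s<t}f_s\Big\|\le7\sqrt n\,\ell\,a_t .$$

*Proof.* Fix $t$ and a signed coordinate vector $q$. For $s<t$ let $Z_s=q^{\mathsf T}\tilde f_s/a_t$. Note that $a_s/\beta_s\le a_t/\beta_t$ and $\beta_t\ge32$.

On perturbation, $|Z_s|\le2|\zeta|/\beta_t$ for a standard normal $\zeta$. This branch contributes at most $4\beta_t^{-2}\,\mathbb E[\zeta^2e^{|\zeta|/16}]\le9/\beta_t^2$ to $\mathbb E_s[Z_s^2e^{|Z_s|}]$.

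On exploration, $|Z_s|\le a_t/\beta_t^2\le1$. This branch contributes at most $e\,n/(\gamma_sa_t^2)\le3/\beta_t^2$.

From $e^z\le1+z+\frac12z^2e^{|z|}$ we obtain
$$\mathbb E_s\,e^{Z_s-\mathbb E_sZ_s}\le e^{6/\beta_t^2}.$$
Since $t/\beta_t^2\le\ell$, Markov's inequality shows that $\sum_{s<t}(Z_s-\mathbb E_sZ_s)$ exceeds $7\ell$ with probability at most $e^{-\ell}$. There are $2nT$ choices of $(q,t)$, and $2nTe^{-\ell}\le T^{-3}$. ∎

**Lemma 8.3.** *On the event of Lemma 8.2,*
$$6\sum_{t\le T}\kappa_t/\beta_t\le24B+6+S_B(0).$$

*Proof.* Each round $t\le16B$ has $\kappa_t/\beta_t\le n\sqrt{\ell/(16B)}$. These rounds contribute at most $4n\sqrt{\ell B}\le4B$ to $\sum\kappa_t/\beta_t$.

Now let $t>16B$. Then $\tau_t\le2t$, so $\sqrt n\,\ell a_t\le\delta t/10$. Whenever $\|g\|\le\sqrt n\,\ell$,
$$\|L_t+A_tg-t\bar f_t\|\le0.8\,\delta t+\sqrt n\le\delta t-1.\tag{7}$$
Thus $X(L_t+A_tg)\in\mathcal C_t$, except for a set of $g$ of probability at most $2ne^{-\ell}$. On that set the point is still within $2R$ of $\mathcal C_t$. Lemma 5.2(b) and (4) give, for every $k$,
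$$\frac{\kappa_t}{\beta_t}\le\frac k{\beta_t}+\frac{n\ell}{\sqrt B}\Big(w_k(\mathcal C_t)+2R\sqrt{2n}\,e^{-\ell/2}\Big)\le k\sqrt{\frac\ell t}+\frac\delta{20}\,w_k(\mathcal C_t)+\frac1T .$$
Minimize over $k$ and sum over $t$. ∎

### 8.4 Proof of Theorem 3.1

By (4), we always have $\kappa_t/\beta_t\le1/4$. The complement of the event in Lemma 8.2 therefore contributes at most $1$ to $6\,\mathbb E\sum\kappa_t/\beta_t$. Lemmas 8.1 and 8.3 give
$$\mathrm{Reg}_T\le26B+7+\mathbb E\,S_B(0),$$
which implies (1). ∎

### 8.5 Choosing the budget online

In epoch $j=0,1,\dots$, run a fresh copy of Algorithm 1 with budget $B_j=2^jB_0$. End the epoch after the first round on which its sum $6\sum\kappa_t/\beta_t$ exceeds $26B_j$. An epoch with $16B_j>T$ plays arbitrarily until the game is over.

*Proof of Theorem 3.2.* Fix $u$. Conditionally on the history at its start, epoch $j$ has expected regret at most $32B_j$ against $u$. This follows from Lemma 8.1, or from the trivial bound when $16B_j>T$. Hence $\mathrm{Reg}_T\le64\,\mathbb E B_{\rm last}$, where $B_{\rm last}$ is the final budget.

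Let $M$ be the infimum in the theorem, so $M\ge B_0$. With probability at least $1-T^{-2}$, the conclusion of Lemma 8.2 holds throughout every epoch with $16B_j\le T$. On this event, suppose epoch $j$ begins after round $s$ and is ended by the rule. Lemma 8.3, summed over the rounds of that epoch, gives $B_j<S_{B_j}(s)$.

The quantity $S_B(s)$ is nonincreasing in $B$. So for every $B\ge B_0$, either $B_j\le B$ or $B_j<S_B(s)$. Thus $B_j\le M$, and $B_{\rm last}\le2M$.

Off this event, $B_{\rm last}\le\max\{B_0,T/8\}$. Altogether, $\mathrm{Reg}_T\le128\,\mathbb EM+8/T\le129\,\mathbb EM$. ∎

*Proof of Corollary 3.3.* We may assume $16B_0\le T$. Take $B=B_0+(40n\ell/\epsilon)^2$, so that $2\delta\le\epsilon$. Apply Hoeffding's inequality to each coordinate. Except with probability $2nT^2e^{-\ell}$, every window of at least $B$ rounds has average loss within $n\sqrt{2\ell/B}\le\delta$ of $\theta$.

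The contenders of such a window lie in $\mathcal C(\theta,\epsilon)$. Taking $k=n$ for shorter windows, we get
$$S_B(s)\le12B+12k\sqrt{T\ell}+T\epsilon\,w_k(\mathcal C(\theta,\epsilon))\quad\text{for all }s.$$
On the exceptional event, use $S_B(s)\le12n\sqrt{T\ell}\le3T$. Now apply Theorem 3.2. ∎

## 9 Efficient Implementation

We work with real arithmetic, eigendecompositions, Gaussian samples and an oracle for $X$. The only step that needs discussion is the computation of $U_t$.

**Lemma 9.1.** *Both algorithms can be implemented with $\mathrm{poly}(n,R,T)$ operations and oracle calls. The bounds of Theorems 3.1 and 3.2 increase by at most an absolute constant.*

*Proof.* As before, assume $16B\le T$. By Lemma 5.1, $U_t$ lies in
$$\mathcal U=\{U:\ I/(2RT)\preceq U\preceq I\}.$$
Projection onto $\mathcal U$ clips eigenvalues. One oracle call $x=X(L_t+a_tUg)$ yields the unbiased gradient
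$$-\tfrac{a_t}2\,(xg^{\mathsf T}+gx^{\mathsf T})+\beta_t(U-U^{-1}).$$
Its second moment on $\mathcal U$ is at most some $G^2=\mathrm{poly}(n,R,T)$, regardless of $L_t$.

For a $\beta$-strongly convex objective, projected stochastic gradient descent with step sizes $1/(\beta i)$ has mean squared distance at most $4G^2/(\beta^2i)$ from the minimizer at iterate $i$ [21, Lemma 1]. Polynomially many steps thus give $\hat U_t\in\mathcal U$ with $\mathbb E\|\hat U_t-U_t\|_F$ below any prescribed inverse polynomial. We use $\hat U_t$ in place of $U_t$.

The relative entropy of $N(0,\hat U^2)$ with respect to $N(0,U_t^2)$ vanishes at $\hat U=U_t$, and it has a polynomial Lipschitz constant on $\mathcal U$. By Pinsker's inequality, the two perturbations can be coupled to agree except with inverse-polynomial probability. On exploration rounds, the two estimates differ by at most $2(n/\gamma_t)\|\hat U_t-U_t\|_F$.

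With sufficient accuracy, then, the implementation agrees with the following process except with probability $1/T$. Each round is played exactly as in Algorithm 1, but a vector of norm at most $1/(RT)$ is added to $L_{t+1}$, and $\kappa_t$ is reported with error at most $1/T$.

Since $\Phi_t$ is $R$-Lipschitz, these errors add at most $2$ to the bound of Lemma 8.1. They move $L_t$ by at most $1$, which (7) allows. They change the restart statistic by at most $1$, which the constants in Section 8.5 allow. Finally, both sides of each theorem are $O(T)$, so the failure of the coupling costs $O(1)$. ∎

## A Proofs

*Proof of Lemma 4.1.* Let $p$ be the density of $Ag$. Let $\nu$ be the second distributional derivative of $z\mapsto h(L+z)$ in the direction $d$. By convexity, $\nu$ is a nonnegative measure, and
$$j(s):=d^{\mathsf T}\nabla^2h_A(L+sd)\,d=\int p(z-sd)\,\nu(dz).$$
By (2), $j(s)\le R\|d\|\,r\le Ra\,r^2$ for every real $s$.

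For all real $y$ we have $e^y\le e+e^{1-\ell+\ell y}$, as one sees by separating $y\le1$ from $y>1$. Take $y=s\,d^{\mathsf T}A^{-2}z$ with $s\in[0,1]$. Then
$$p(z-sd)\le p(z)\,e^y\le e\,p(z)+e^{1-\ell+\ell^2r^2/2}\,p(z-\ell sd).$$
Integrating against $\nu$ gives
$$j(s)\le e\,j(0)+e^{1-\ell+\ell^2r^2/2}Ra\,r^2 .$$
Substituting this into the Taylor remainder $\int_0^1(1-s)j(s)\,ds$ proves the lemma. ∎

## B A Lower Bound

The argument below uses the tension between regret and information on a curved set, as in [17, 22]. We give it in full because our losses must be bounded.

**Proposition B.1.** *In the setting of Section 7.2, let $T\ge49m^2$. For every algorithm there are i.i.d. losses, all of whose running averages satisfy $\lambda_2-\lambda_1\ge\frac14$, such that*
$$\mathrm{Reg}_T\ge(m-1)\sqrt T/400 .$$

*Proof.* The density $2\cos^2(\pi b)$ on $[-\frac12,\frac12]$, extended by zero, is continuously differentiable and has Fisher information $4\pi^2$. Draw $b_1,\dots,b_T$ and $T^{1/4}\xi_1,\dots,T^{1/4}\xi_{m-1}$ independently from it, and set
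$$F_t=b_tI-\frac14\begin{pmatrix}1&\xi^{\mathsf T}\\ \xi&0\end{pmatrix}.$$
The block matrix has top eigenvalue $\frac12\big(1+\sqrt{1+4\|\xi\|^2}\big)\ge1+\|\xi\|^2-\|\xi\|^4$, and its other eigenvalues are nonpositive. Since $\|\xi\|\le1$, the norm condition and the gap condition both hold.

Let $z_t$ be the first column of the action $Y_t$ with its first entry removed. From $Y_t^2\preceq Y_t$ we get $(Y_t)_{11}\le1-\|z_t\|^2$. The regret on round $t$ is therefore at least $\frac14(\|z_t-\xi\|^2-\|\xi\|^4)$.

Put $D_i=\mathbb E\sum_t(z_{t,i}-\xi_i)^2$. The conditional mean of $c_t$ has derivative $-z_{t,i}/2$ in $\xi_i$. So the expected Fisher information of the whole transcript about $\xi_i$ is
$$\pi^2\,\mathbb E\sum_tz_{t,i}^2\le\pi^2\big(2D_i+\sqrt T/2\big).$$
The prior has information $4\pi^2\sqrt T$. The van Trees inequality [9] bounds the mean squared error of any estimator from below by the reciprocal of the sum of these two informations. Applying it to each $z_{t,i}$ gives
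$$D_i\ge\frac{T}{\pi^2(2D_i+4.5\sqrt T)},$$
and hence $D_i\ge\sqrt T/50$.

Averaged over $\xi$, the regret is at least
$$\frac14\Big(\frac{(m-1)\sqrt T}{50}-\frac{(m-1)^2}{16}\Big)\ge\frac{(m-1)\sqrt T}{400}.$$
Some fixed $\xi$ gives at least this much, and for fixed $\xi$ the losses are i.i.d. ∎
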